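# Change-Point Detection via Narrow Neural Networks: The Exact Cost of Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The CUSUM test for a change in the mean of $n$ observations is a neural network with $2n-2$ hidden nodes, and $O(\log n)$ nodes are known to retain its detection rate. We ask how well the best network of a given width can perform. Under Gaussian noise, we find the exact asymptotic minimax error of ReLU networks with $m$ nodes in the first layer and arbitrary later layers. Such a network can use a fraction $\frac2\pi\arctan(\pi m/\log n)$ of the energy of the change, and no more. Two hidden layers attain this fraction, while one hidden layer with non-negative output weights attains exactly $m/(m+\log n)$. At any depth, and even with unlimited training data, networks match the worst-case error of CUSUM if and only if $m\gg\log n\sqrt{\log\log n}$. We also find the minimax error for a change in slope, where the critical width is $\log n\,(\log\log n)^{1/6}$.

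**Keywords:** Classification; CUSUM; Detection boundary; Kolmogorov width; Neural networks; Structural breaks

## 1 Introduction

Li, Fearnhead, Fryzlewicz and Wang (2024), henceforth LFFW, proposed learning change-point detectors from labelled series. Their theory starts from the fact that the CUSUM test is a network with one hidden layer of $2n-2$ nodes. They then keep only a dyadic grid of candidate locations, which leaves $4\lfloor\log_2n\rfloor$ nodes. This pruning weakens the exponent of their error bound by a factor of three, but it reduces their training sample size requirement from about $n^2$ to about $n$.

Each node in the first layer carries $n$ weights, so in these networks the width of that layer governs the cost of learning. This leads to our question: what is the smallest error achievable by a network with $m$ nodes in its first layer? The answer is not determined by the best grid of $m$ locations. A trained node need not compute a CUSUM statistic, and later layers may combine the nodes in any way.

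We answer the question with exact constants. The best network can use a fraction $\frac2\pi\arctan(\pi m/\log n)$ of the energy of the change. Its first layer samples a low-pass filtered CUSUM process on the log-odds time scale, and its second layer interpolates the samples and scans the result. Further layers give no improvement. The second layer does matter: networks of the single-layer form constructed by LFFW have a strictly smaller efficiency, which we also determine. Finally, no fixed multiple of $\log n$ nodes matches CUSUM. The critical width is $\log n\sqrt{\log\log n}$.

The closest earlier result is Theorem 4.3 of LFFW, which is an upper bound. Xu and Fryzlewicz (2026) give network representations of further time series statistics. Without restrictions on the classifier, the detection boundary $\sqrt{2\log\log n}$ is established by Verzelen et al. (2023); see also Liu et al. (2021). Geometric grids are known to preserve optimal rates (Liu et al., 2021; Pilliat et al., 2023). Arias-Castro (2012) studies detection from linear measurements that each carry fresh noise, and Cao et al. (2015) compress the coordinates of a multivariate stream. In our problem it is the time axis of a single noisy series that is compressed. Width lower bounds for computing a given function, such as those of Safran (2026) for the maximum, do not exclude a different function that classifies equally well. We know of no earlier width-dependent lower bound on the error of a change-point network.

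Several of our tools are classical. The log-odds time change is standard for CUSUM (Csörgő and Horváth, 1997). Bounding the approximation of a curve by a subspace through eigenvalues goes back to Ismagilov (1968), and we bound the eigenvalues by the argument of Li and Yau (1983). Our two-layer construction uses the dimension count for band-limited signals (Landau and Pollak, 1962). Our single-layer nodes are maximin linear statistics in the sense of Gastwirth (1966). The lower bounds use the truncated second moment method (Ingster and Suslina, 2003) and a split of the nodes by weight similar to that of Servedio (2007).

We write $\Phi$ for the standard normal distribution function, $\sigma(x)=x_+=\max(x,0)$, and $|U|$ for the Lebesgue measure or the cardinality of a set $U$. Throughout,
$$
T:=\log n,\qquad k:=\min(m,T),\qquad \ell:=\log k,\qquad a:=\sqrt{2\log k}.
$$
Proofs are collected in the appendix.

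## 2 Networks of limited width

We observe
$$
X=z+\phi v_\tau+\xi,\qquad \xi\sim N_n(0,I_n). \tag{1}
$$
The baseline $z$ lies in $\mathcal Z=\operatorname{span}(\mathbf 1_n)$, and for $1\le\tau\le n-1$,
$$
v_\tau=\Bigl(\sqrt{\tfrac{n-\tau}{\tau n}}\,\mathbf 1_\tau^\top,\ -\sqrt{\tfrac{\tau}{(n-\tau)n}}\,\mathbf 1_{n-\tau}^\top\Bigr)^\top .
$$
The label is $Y=\mathbb 1\{\phi\ne0\}$. The parameter space $\Theta(B)$ of LFFW consists of the parameters with $\phi=0$ or $|\phi|>\rho$, where $\rho:=B\sqrt n$. The CUSUM classifier is $h^{\rm CUSUM}_\lambda(x)=\mathbb 1\{\max_\tau|v_\tau^\top x|>\lambda\}$.

A network with $L$ hidden layers is a classifier
$$
h(x)=\mathbb 1\{W_L\sigma_{b_L}\cdots W_1\sigma_{b_1}W_0x>\lambda\},
$$
where $\sigma_b(y)=\sigma(y-b)$ acts on each coordinate and $\lambda\in\mathbb R$. Let $\mathcal D_m$ be the class of all networks in which $W_0$ has at most $m$ rows. The depth, the other widths and the sizes of the weights are unrestricted. Let $\mathcal S_m\subset\mathcal D_m$ consist of the classifiers
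$$
h(x)=\mathbb 1\Bigl\{\sum_{j=1}^mc_j\,\sigma(w_j^\top x-b_j)>\lambda\Bigr\},\qquad c_1,\dots,c_m\ge0 .
$$
The full and pruned CUSUM networks of LFFW both have this form. More generally, $\mathbb 1\{\max_{j\le m/2}|w_j^\top x|>b\}\in\mathcal S_m$ for any $w_j$ and $b$.

Write $R(h,\pi_0)=\mathbb P(h(X)\ne Y)$, where $\pi_0$ is a prior on $\Theta(B)$ with $\mathbb P(Y=1)=1/2$. For a class $\mathcal H$, define
$$
\overline R(\mathcal H)=\inf_{h\in\mathcal H}\sup_{\pi_0}R(h,\pi_0),\qquad
\underline R(\mathcal H)=\sup_{\pi_0}\inf_{h\in\mathcal H}R(h,\pi_0).
$$
The first quantity concerns one network that must work for every prior. The second lets the network depend on the prior, as it does after training. We have $\underline R\le\overline R$, and we will see that the two can differ.

## 3 The efficiency of a narrow network is an arctangent

### 3.1 Change in mean

We begin with a finite-sample construction in which each pair of nodes is responsible for a block of locations.

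**Lemma 3.1.** *For every even $m$ there are unit vectors $w_1,\dots,w_{m/2}\perp\mathbf 1_n$ with*
$$
\min_\tau\max_j\,(w_j^\top v_\tau)^2\ge\frac{m}{m+\log(n-1)}.
$$
*Consequently,*
$$
\overline R(\mathcal S_m)\le\frac m2\exp\Bigl\{-\frac{nB^2}{8}\cdot\frac{m}{m+\log(n-1)}\Bigr\}.
$$

For $m=4\lfloor\log_2n\rfloor$ the fraction is at least $4/5$. The factor $e^{-nB^2/24}$ in Theorem 4.3 of LFFW can therefore be replaced by $e^{-nB^2/10}$ without changing the architecture. Our main result identifies the limit of all such improvements.

**Theorem 3.2.** *Let $\gamma(\kappa)=\frac2\pi\arctan(\pi\kappa)$. As $m,n\to\infty$, uniformly in $B>0$,*
$$
\overline R(\mathcal D_m)=\frac12\,\Phi\Bigl(\sqrt{2\log\min(m,\log n)}-\sqrt{nB^2\,\gamma(m/\log n)}\Bigr)+o(1). \tag{2}
$$
*The upper bound is attained by a network that does not depend on $B$ and has two hidden layers, the second of width $O(m\log m)$. The lower bound holds for every measurable function of $m$ linear statistics.*

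There is no condition on the relative growth of $m$ and $n$. The detection boundary is
$$
nB^2\sim\frac{\pi\log\min(m,\log n)}{\arctan(\pi m/\log n)} .
$$
For $m\gg\log n$ this is the unrestricted boundary $2\log\log n$. For $m\ll\log n$ it is $(\log n)(\log m)/m$. In particular, the order $\log n$ used by LFFW is necessary for the optimal rate, however deep the network.

The arctangent arises as follows. In the time scale $u=\frac12\log\{\tau/(n-\tau)\}$, the CUSUM statistics have correlation $e^{-|u-u'|}$ over a range of length about $\log n$. Over this range, $m$ linear statistics can resolve frequencies up to $\pi m/\log n$. The spectral distribution is Cauchy, and $\gamma(m/\log n)$ is the mass that it gives to those frequencies.

### 3.2 Change in slope

LFFW also represent the likelihood-ratio test for a change in slope as a network. This problem has the form (1), with $\mathcal Z$ the space of affine sequences and $v_\tau$ the normalised projection of $((i-\tau)_+)_{i\le n}$ onto $\mathcal Z^\perp$, for $2\le\tau\le n-1$. We define $\Theta(B)$ and the risks as before.

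**Theorem 3.3.** *For a change in slope, Theorem 3.2 holds with $\gamma$ replaced by*
$$
\gamma_{\rm slope}(\kappa)=\frac1\pi\Bigl\{3\arctan(\pi\kappa)-\arctan\frac{\pi\kappa}{3}\Bigr\}.
$$

Taking $m=n$ gives the minimax error over all classifiers. Since $1-\gamma_{\rm slope}(\kappa)\sim8/(\pi^4\kappa^3)$ as $\kappa\to\infty$, the risk $\overline R(\mathcal D_m)$ is within $o(1)$ of that error, uniformly in $B$, if and only if $m\gg\log n\,(\log\log n)^{1/6}$.

## 4 Error of narrow networks fitted to a prior

We return to the change in mean. A network fitted to a prior can neglect some locations in order to detect changes at the others. The next theorem gives the proportion of changes that it can detect, and shows what a second hidden layer adds.

**Theorem 4.1.** *Let $m\to\infty$ with $m=O(\log n)$, and put $q=\min\{1,\,2\log k/(nB^2)\}$. Uniformly in $B>0$,*
$$
\text{(a)}\quad\underline R(\mathcal D_m)=\frac12\Bigl(1-\frac{m}{\log n}\,\pi\cot\frac{\pi q}{2}\Bigr)_++o(1),
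$$
$$
\text{(b)}\quad\underline R(\mathcal S_m)=\frac12\Bigl(1-\frac{m}{\log n}\cdot\frac{1-q}{q}\Bigr)_++o(1).
$$
*The value in (a) is attained with two hidden layers, the second of width $O(m\log m)$.*

The leading term in (a) vanishes exactly when $q\le\gamma(m/\log n)$. The leading term in (b) vanishes exactly when $q\le\gamma_1(m/\log n)$, where
$$
\gamma_1(\kappa):=\frac{\kappa}{1+\kappa}.
$$
Thus the efficiency in Lemma 3.1 is optimal for $\mathcal S_m$. To reach a given efficiency $q$, the class $\mathcal S_m$ needs a wider first layer than $\mathcal D_m$, by a factor that tends to $2$ as $q\to0$ and to $\pi^2/2$ as $q\to1$.

Both lower bounds hold under one explicit prior, in which the log-odds of the change location is essentially uniform. They therefore apply to every training algorithm and every training sample size $N$. Conversely, the architectures in the upper bounds have $O(n\log n)$ weights. By the VC bound in the proof of Theorem 4.3 of LFFW, empirical risk minimisation attains these errors once $N/\log N\gg n\log^2n$.

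We can now say when a network is as good as CUSUM. Let $R^{\rm CUSUM}=\inf_\lambda\sup_{\pi_0}R(h_\lambda^{\rm CUSUM},\pi_0)$.

**Theorem 4.2.** *Let $m=m(n)$ and let $\mathcal S_m\subseteq\mathcal H\subseteq\mathcal D_m$. Then*
$$
\sup_{B>0}\,\bigl\{\underline R(\mathcal H)-R^{\rm CUSUM}\bigr\}_+\to0
\quad\text{if and only if}\quad
\frac{m}{\log n\sqrt{\log\log n}}\to\infty .
$$
*The same holds with $\overline R$ in place of $\underline R$.*

This includes the class $\mathcal H_{1,m}$ of all networks with one hidden layer. Theorem 3.2 also describes the transition. If $m\sim c\log n\sqrt{\log\log n}$ and $\rho=\sqrt{2\log\log n}+x$, then
$$
\overline R(\mathcal D_m)\to\frac12\Phi\Bigl(\frac{\sqrt2}{\pi^2c}-x\Bigr),\qquad\text{whereas}\qquad R^{\rm CUSUM}\to\frac12\Phi(-x).
$$

## 5 Numerical illustration

The table evaluates the three efficiency functions. Its last column corresponds to the width used by LFFW.

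| $m/\log n$ | 0.1 | 0.5 | 1 | 2 | $4/\log2$ |
|---|---|---|---|---|---|
| Mean, $\mathcal S_m$ | 0.091 | 0.333 | 0.500 | 0.667 | 0.852 |
| Mean, $\mathcal D_m$ | 0.194 | 0.639 | 0.804 | 0.900 | 0.965 |
| Slope, $\mathcal D_m$ | 0.257 | 0.805 | 0.948 | 0.991 | 1.000 |

Take $m=4\lfloor\log_2n\rfloor$ and $nB^2=c\log\log n$. The approximation term in the bound of LFFW tends to zero when $c>24$. The true critical values of $c$, to three decimals, are $2.347$ for $\mathcal S_m$ and $2.073$ for $\mathcal D_m$. For CUSUM the critical value is $2$.

## 6 Discussion

The width of the first layer sets a limit on detection that later layers and additional training data cannot remove. The limit is mild at the width chosen by LFFW, where a two-layer network can use about 96% of the energy of a change in mean. It becomes severe when the width falls well below $\log n$.

We have not determined the exact efficiency of one hidden layer with output weights of both signs. It lies between $\gamma_1$ and $\gamma$, and Theorem 4.2 covers this class, but our proof of Theorem 4.1(b) uses convexity. Like the main theory of LFFW, our results concern raw Gaussian inputs, without non-linear pre-processing. Finally, our remainder terms decay slowly, so (2) should not be used as a numerical approximation for short series. Lemma 3.1 holds for every $n$.

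## References

Arias-Castro, E. (2012). Detecting a vector based on linear measurements. *Electron. J. Statist.* 6.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.

Cao, Y., Thompson, A., Wang, M. and Xie, Y. (2015). Sketching for sequential change-point detection. arXiv:1505.06770.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.

Gastwirth, J. L. (1966). On robust procedures. *J. Amer. Statist. Assoc.* 61.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ismagilov, R. S. (1968). On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.* 2.

Landau, H. J. and Pollak, H. O. (1962). Prolate spheroidal wave functions, Fourier analysis and uncertainty, III. *Bell Syst. Tech. J.* 41.

Li, J., Fearnhead, P., Fryzlewicz, P. and Wang, T. (2024). Automatic change-point detection in time series via deep learning. *J. R. Statist. Soc. B* 86. We use the numbering of arXiv:2211.03860.

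Li, P. and Yau, S.-T. (1983). On the Schrödinger equation and the eigenvalue problem. *Comm. Math. Phys.* 88.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Statist.* 17.

Safran, I. (2026). A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.

Xu, C. and Fryzlewicz, P. (2026). A convolutional framework for detecting event-driven dynamics in energy price series. arXiv:2609.00402.

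Yao, Y.-C. and Davis, R. A. (1986). The asymptotic behavior of the likelihood ratio statistic for testing a shift in mean in a sequence of independent normal variates. *Sankhyā A* 48.

## Appendix A: Proofs

Limits are taken as $k\to\infty$. The positive constants $C$ and $c$ may depend on parameters declared fixed, but not on $n$, $m$, $B$ or the classifier. "With high probability" means with probability $1-o(1)$.

### A.1 Auxiliary lemmas

We treat the two models together, using the following notation.

| Model | $u_\tau$ | $r(u)$ | $f(\omega)$ |
|---|---|---|---|
| Mean | $\frac12\log\frac{\tau}{n-\tau}$ | $e^{-\lvert u\rvert}$ | $\frac{1}{\pi(1+\omega^2)}$ |
| Slope | $\frac12\log\frac{\tau-1}{n-\tau}$ | $\frac32e^{-\lvert u\rvert}-\frac12e^{-3\lvert u\rvert}$ | $\frac{12}{\pi(1+\omega^2)(9+\omega^2)}$ |

In both cases $|u_\tau|\le T/2$ and $r(u)=\int e^{i\omega u}f(\omega)\,d\omega$. We write $\gamma(\kappa)=\int_{-\pi\kappa}^{\pi\kappa}f$, which is the function in Theorem 3.2 or Theorem 3.3, respectively. It is increasing and concave, with $\gamma(0)=0$, $\gamma(\kappa)\ge c\min(\kappa,1)$ and $1-\gamma(\kappa)\le C/\kappa$.

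Let $\mathbb H$ be the real Hilbert space of functions $y\in L^2(f\,d\omega)$ with $y(-\omega)=\overline{y(\omega)}$. Put $g_u(\omega)=e^{i\omega u}$, so that $\langle g_u,g_{u'}\rangle=r(u-u')$.

**Lemma A.1.** *There is a linear map $J:\mathbb R^n\to\mathbb H$ of norm at most one that vanishes on $\mathcal Z$ and satisfies $Jv_\tau=\eta_\tau g_{u_\tau}$, where $1-C/\min(\tau,n-\tau)\le\eta_\tau\le1$. For a change in mean, $\eta_\tau=1$.*

*Proof.* For the mean, the $v_\tau$ form a basis of $\mathcal Z^\perp$, and for $s\le t$,
$$
v_s^\top v_t=\sqrt{\frac{s(n-t)}{t(n-s)}}=r(u_s-u_t).
$$
Hence $v_\tau\mapsto g_{u_\tau}$ defines an isometry on $\mathcal Z^\perp$.

For the slope, map $x$ to its piecewise linear interpolant in $L^2[1,n]$, and subtract the best affine approximation. This map vanishes on $\mathcal Z$. It is a contraction because $(x_i^2+x_ix_{i+1}+x_{i+1}^2)/3\le(x_i^2+x_{i+1}^2)/2$.

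After rescaling to $[0,1]$, the residuals of $(\cdot-s)_+$ and $(\cdot-t)_+$ have inner product $s^2(1-t)^2(3t-s-2st)/6$ for $s\le t$. The normalised images of the $v_\tau$ therefore have inner products $r(u_\tau-u_{\tau'})$, and we identify them isometrically with the $g_{u_\tau}$.

Put $\alpha=\tau-1$ and $\beta=n-\tau$. The squared norms of the residual of $(\cdot-\tau)_+$ in $L^2[1,n]$ and in $\mathbb R^n$ are, respectively,
$$
\frac{\alpha^3\beta^3}{3(n-1)^3}\qquad\text{and}\qquad\frac{\alpha(\alpha+1)\beta(\beta+1)(2\alpha\beta+\alpha+\beta+2)}{6n(n^2-1)}.
$$
Their ratio is $\eta_\tau^2=1-O(1/\min(\alpha,\beta))$. ∎

**Lemma A.2.** *If $Q$ is an orthogonal projection on $\mathbb H$ of rank at most $m$, and $U\subset\mathbb R$ has $0<|U|<\infty$, then*
$$
\frac1{|U|}\int_U\|Qg_u\|^2\,du\le\gamma\Bigl(\frac m{|U|}\Bigr).
$$
*Moreover, $\int_{\mathbb R}\langle y,g_u\rangle^2du\le3\|y\|^2$ for all $y\in\mathbb H$.*

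*Proof.* Define $A:L^2(U)\to\mathbb H$ by $(A\psi)(\omega)=\int_U\psi(u)e^{i\omega u}du$. Let $(\psi_j)$ be an orthonormal basis of $(\ker QA)^\perp$, which has at most $m$ elements. With $D(\omega)=\sum_j|(A\psi_j)(\omega)|^2$, we have
$$
\int_U\|Qg_u\|^2du=\|QA\|_{\rm HS}^2\le\sum_j\|A\psi_j\|^2=\int Df.
$$
Bessel's inequality gives $D\le|U|$, and Plancherel's identity gives $\int D\le2\pi m$. Since $f$ decreases in $|\omega|$, the integral $\int Df$ is largest under these constraints when $D=|U|\,\mathbb 1\{|\omega|\le\pi m/|U|\}$. This proves the first claim. For the second, Plancherel's identity shows that the integral equals $2\pi\int|y|^2f^2$, and $2\pi f(0)\le3$. ∎

**Lemma A.3.** *Let $\xi$ be a standard normal vector, let $\theta$ be a random vector independent of $\xi$, and let $\theta'$ be an independent copy of $\theta$. For $t>0$ and $0<\delta\le1/2$, the total variation distance between the laws of $\xi+\theta$ and $\xi$ is at most*
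$$
\mathbb E\,\Phi(\|\theta\|-t)+C\bigl\{\delta+\Phi(1-t)+\delta^{-2}e^{t^2/2}\,\mathbb E(\theta^\top\theta')^2\bigr\}^{1/2}.
$$

*Proof.* Write $\theta=\|\theta\|e$ and $\theta'=\|\theta'\|e'$ with unit vectors $e,e'$. Define
$$
L_\theta(x)=\exp(\theta^\top x-\|\theta\|^2/2)\,\mathbb 1\{e^\top x\le t\}.
$$
Then $L_\theta\le\exp(t^2/2)$, and $L_\theta(\xi)$ has conditional mean $p_\theta=\Phi(t-\|\theta\|)$. Let $\bar L$ be the average of $L_\theta$ over $\theta$. For any classifier $h$,
$$
\mathbb Eh(\xi+\theta)\le\mathbb E\Phi(\|\theta\|-t)+\mathbb E[h(\xi)\bar L(\xi)]
\le\mathbb E\Phi(\|\theta\|-t)+\mathbb Eh(\xi)+\{\operatorname{Var}\bar L(\xi)\}^{1/2}.
$$
The variance is the average over $(\theta,\theta')$ of the covariance of $L_\theta(\xi)$ and $L_{\theta'}(\xi)$. Each covariance is at most $\exp(t^2/2)$. By Markov's inequality, the pairs with $|\theta^\top\theta'|>\delta$ contribute at most the last term in the braces.

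For each remaining pair,
$$
\mathbb E_\xi[L_\theta L_{\theta'}]\le \exp(\delta)\,\mathbb P_\xi\bigl\{e^\top(\xi+\theta+\theta')\le t,\ e'^\top(\xi+\theta+\theta')\le t\bigr\}.
$$
If $\|\theta\|,\|\theta'\|\ge1$, then $|e^\top\theta'|$, $|e'^\top\theta|$ and $|e^\top e'|$ are all at most $\delta$. The bivariate normal distribution function is Lipschitz in its arguments and in correlations of size at most $1/2$, so the probability is at most $p_\theta p_{\theta'}+C\delta$.

If $\|\theta\|<1$, we drop the first constraint and use $p_\theta\ge1-\Phi(1-t)$. We treat $\theta'$ in the same way. In every case the covariance is at most $C\{\delta+\Phi(1-t)\}$. ∎

We will also use two elementary facts. First, considering $y\le2a$ and $y>2a$ separately shows that
$$
\sup_{y\ge0}\bigl|\Phi((1+\epsilon)y-a)-\Phi(y-a)\bigr|\to0\qquad\text{if }\epsilon=o(1/a). \tag{3}
$$
This covers $\epsilon=O(1/\ell)$.

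Second, let $\mathcal W$ be a set of $O(k\ell^2)$ unit vectors orthogonal to $\mathcal Z$, and define
$$
h_{\mathcal W}(x)=\mathbb 1\Bigl\{\max_{w\in\mathcal W}|w^\top x|>b\Bigr\},\qquad b=\sqrt{2\log(k\ell^3)}=a+o(1). \tag{4}
$$
By a union bound, its false alarm probability is $O(1/\ell)$. It detects a change at $\tau$ with probability at least $\Phi(\rho\max_{w}|w^\top v_\tau|-a)-o(1)$.

### A.2 The proof of Lemma 3.1

For an interval $[s,t]$ of length $\Delta$, put $y=g_s+g_t+\int_s^tg_u\,du$. Direct integration gives $\langle y,g_u\rangle=2$ for all $u\in[s,t]$, and hence $\|y\|^2=2(2+\Delta)$. If the interval contains some $u_\tau$, let $w=J^*y/\|J^*y\|$. Then $w\perp\mathbf 1_n$, and
$$
(w^\top v_\tau)^2\ge\frac{2}{2+\Delta}\qquad\text{whenever }u_\tau\in[s,t]. \tag{5}
$$
The points $u_\tau$ lie in an interval of length $\log(n-1)$. Dividing it into $m/2$ equal blocks proves the first claim.

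For the second, threshold $\max_j|w_j^\top x|$ at $b_0=\frac\rho2\{m/(m+\log(n-1))\}^{1/2}$. Both error probabilities are at most $(m/2)e^{-b_0^2/2}$. ∎

### A.3 The proof of Theorems 3.2 and 3.3

We state the construction for a subset of the locations, since Theorem 4.1 needs this form.

**Lemma A.4.** *Suppose $m\le T\ell$. Let $I\subseteq[-T/2,T/2]$ be a union of at most two intervals, of total length $S\ge T/\ell$. There is a network with two hidden layers, of widths at most $m$ and $Cm\ell$, whose false alarm probability is $o(1)$ and which detects every change with $u_\tau\in I$ with probability at least*
$$
\Phi\bigl(\rho\sqrt{\gamma(m/S)}-a\bigr)-o(1).
$$

*Proof.* Put $j_0=\lceil\sqrt m\rceil$ and $\kappa=(m-8j_0)/S\le\ell^2$. Let $\bar g_u=g_u\mathbb 1\{|\omega|\le\pi\kappa\}$, so that $\|\bar g_u\|^2=\gamma(\kappa)$. Let $V$ be the span of the $\bar g_{j/\kappa}$ over the integers $j$ within distance $j_0$ of $\kappa I$. Then
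$$
\dim V\le\kappa S+4j_0+2\le m-2j_0 .
$$
On $[-\pi\kappa,\pi\kappa]$, the Fourier coefficient of $e^{i\omega u}$ at $e^{i\omega j/\kappa}$ has modulus at most $1/(\pi|\kappa u-j|)$. By Parseval's identity and the boundedness of $f$, for $u\in I$,
$$
\operatorname{dist}(\bar g_u,V)^2\le C\kappa/j_0\le C\gamma(\kappa)\ell^2/j_0\le C\gamma(\kappa)/\ell^2 .
$$
We also have $\|\bar g_u-\bar g_s\|\le\pi\kappa|u-s|\sqrt{\gamma(\kappa)}$.

Choose $O(m\ell)$ points $s\in I$ such that each $u\in I$ is within $1/(\kappa\ell)$ of one of them. Let $y_s$ be the normalised projection of $\bar g_s$ onto $V$. For each $u\in I$, the nearest point $s$ satisfies
$$
\langle y_s,g_u\rangle=\langle y_s,\bar g_u\rangle\ge(1-C/\ell)\sqrt{\gamma(\kappa)} .
$$
Let $\mathcal W$ consist of the non-zero vectors $J^*y_s$, normalised, together with the $v_\tau$ for which $\min(\tau,n-\tau)\le j_0$. This set has $O(m\ell)=O(k\ell^2)$ elements, is orthogonal to $\mathcal Z$, and spans a space of dimension $d\le m$. By Lemma A.1 and the concavity of $\gamma$,
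$$
\max_{w\in\mathcal W}|w^\top v_\tau|\ge(1-C/\ell)\sqrt{\gamma(m/S)}\qquad\text{whenever }u_\tau\in I.
$$
By (3) and (4), $h_{\mathcal W}$ has the required error probabilities.

To turn it into a network, take an orthonormal basis $e_1,\dots,e_d$ of the span of $\mathcal W$. The first layer computes $o_i=\sigma(e_i^\top x+m)$. The second computes
$$
\sigma(1-o_i)\quad(i\le d),\qquad \sigma\Bigl(\pm\sum_{i}(w^\top e_i)(o_i-m)-b\Bigr)\quad(w\in\mathcal W).
$$
The network outputs one if the sum of these values is positive. If every $o_i\ge1$, it agrees with $h_{\mathcal W}$; otherwise it outputs one. Thus it loses no power, and its false alarm probability exceeds that of $h_{\mathcal W}$ by at most $m\Phi(1-m)=o(1)$. ∎

For the lower bounds, put $T_*=T-4\log T$ and $I_*=[-T_*/2,T_*/2]$. Let $\tau(u)$ minimise $|u_\tau-u|$. Given $U\subseteq I_*$ of positive measure, define a prior $\pi_U$ as follows. The baseline is zero. With probability $1/2$ there is no change. Otherwise, draw $u$ uniformly from $U$, draw an independent uniform sign, and set $\tau=\tau(u)$ and $\phi=\pm(\rho+1/T)$. With the same $u$ and sign, put
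$$
\theta=\pm\rho J^*g_u .
$$
We will only need the range
$$
\rho^2\le T\ell^2/k. \tag{6}
$$
For $u\in I_*$ and $\tau=\tau(u)$, we have $\min(\tau,n-\tau)\ge cT^4$ and $|u-u_\tau|\le CT^{-4}$. Hence
$$
\|J^*g_u-v_\tau\|^2\le2-2\eta_\tau r(u-u_\tau)\le CT^{-4}.
$$
Under (6) this gives $\|\phi v_\tau-\theta\|=o(1)$. It follows that, uniformly over all classifiers,
$$
1-2R(h,\pi_U)=\mathbb Eh(\xi+\theta)-\mathbb Eh(\xi)+o(1). \tag{7}
$$
By Lemma A.2, the matrix $\Sigma=\mathbb E\theta\theta^\top$ satisfies
$$
\|\Sigma\|_{\rm op}\le3\rho^2/|U|,\qquad\operatorname{tr}\Sigma\le\rho^2. \tag{8}
$$

**Lemma A.5.** *Assume (6), and let $h$ be a function of $m$ linear statistics. There is an orthogonal projection $Q$ on $\mathbb H$ of rank at most $m$ such that, for all $U\subseteq I_*$ with $|U|\ge T/(2\ell)$,*
$$
1-2R(h,\pi_U)\le\frac1{|U|}\int_U\Phi\bigl(\rho\|Qg_u\|-a\bigr)\,du+o(1).
$$
*The remainder is uniform in $h$ and $U$.*

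*Proof.* We have $h(x)=h(Px)$ for an orthogonal projection $P$ of rank at most $m$. So we may replace $\theta$ by $P\theta$ in (7). Let $Q$ project onto $J(\operatorname{range}P)$. Since $J$ is a contraction, $\|P\theta\|\le\rho\|Qg_u\|$. By (6) and (8),
$$
\mathbb E\{(P\theta)^\top P\theta'\}^2=\operatorname{tr}\{(P\Sigma P)^2\}\le\frac{3\rho^4}{|U|}\min\Bigl(\frac{3m}{|U|},1\Bigr)\le\frac{C\ell^6}{k}.
$$
Apply Lemma A.3 with $\delta=1/\ell$ and $t=\sqrt{2\log(k/\ell^9)}=a-o(1)$. ∎

*Proof of Theorems 3.2 and 3.3.* For $m\le T\ell$, the upper bound is Lemma A.4 with $S=T$. For larger $m$, use $\lfloor T\ell\rfloor$ nodes. The efficiency is then already $1-O(1/\ell)$, so (3) applies.

For the lower bound, suppose first that (6) fails. Then $\rho^2\gamma(m/T)\ge c\ell^2$, the right side of (2) is $o(1)$, and there is nothing to prove. Otherwise, given $h$, take $Q$ from Lemma A.5 and set
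$$
U=\bigl\{u\in I_*:\|Qg_u\|^2\le(1+1/\ell)\,\gamma(m/T_*)\bigr\}.
$$
Lemma A.2 and Markov's inequality give $|U|\ge T_*/(\ell+1)\ge T/(2\ell)$ for large $k$. By concavity, $\gamma(m/T_*)\le(1+C/\ell)\gamma(m/T)$. Lemma A.5 and (3) now yield
$$
1-2R(h,\pi_U)\le\Phi\bigl(\rho\sqrt{\gamma(m/T)}-a\bigr)+o(1),
$$
which is the lower bound in (2). ∎

### A.4 The proof of Theorem 4.1

The next lemma says that a network in $\mathcal S_m$ detects only those signals that one of its nodes could detect alone. It allows arbitrary correlations between the nodes, arbitrary biases and weights of any size.

**Lemma A.6.** *Fix $C_0>0$ and $\epsilon\in(0,1/4)$. Suppose that $m\le C_0k$, and that $\theta$ is independent of $\xi$ with $\|\mathbb E\theta\theta^\top\|_{\rm op}\le C_0\ell^2/k$. Uniformly over $h\in\mathcal S_m$,*
$$
\mathbb Eh(\xi+\theta)-\mathbb Eh(\xi)\le p_0+o(1),\qquad p_0:=m\sup_{\|w\|\le1}\mathbb P\{w^\top\theta>(1-2\epsilon)a\}.
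$$

*Proof.* If a subspace $V$ has dimension $O(k/\ell^3)$, then $\mathbb E\|P_V\theta\|^2=O(1/\ell)$, where $P_V$ is the projection onto $V$. Replacing $\theta$ by $P_{V^\perp}\theta$ therefore changes the left side by $o(1)$. It preserves the hypothesis and does not increase $p_0$. We make this replacement twice below.

*Step 1: removing directions shared by many nodes.* We may assume that $\|w_j\|=1$. Start with $V=\{0\}$. Call node $j$ *live* if $\|P_{V^\perp}w_j\|\ge k^{-2}$, and in that case let $\hat w_j$ be the normalisation of $P_{V^\perp}w_j$. As long as there is a unit vector $e\perp V$ with $\sum_{j\text{ live}}(e^\top\hat w_j)^2>\ell^4$, adjoin $e$ to $V$.

Such a step multiplies $\|P_{V^\perp}w_j\|^2$ by $1-(e^\top\hat w_j)^2$. The sum of $(e^\top\hat w_j)^2$ over the steps at which $j$ is live is therefore at most $4\ell+1$. Hence the process stops with $\dim V\le m(4\ell+1)/\ell^4$, and we may assume that $\theta\perp V$.

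Consider a node that is not live at the end. At $x=\xi$ or $x=\xi+\theta$, its input $w_j^\top x-b_j$ is the sum of $(P_Vw_j)^\top\xi-b_j$ and an independent term of mean absolute value $O(k^{-2})$. The first term has a bounded density. So, except with probability $O(mk^{-2})$, the first term determines the sign of the input for all these nodes. Given $P_V\xi$, we may thus replace them by affine functions on $V^\perp$.

We now condition on $P_V\xi$ and work in $V^\perp$. The identity $\sigma(y)=y+\sigma(-y)$ lets us make all biases non-negative. After relabelling, it suffices to prove the bound uniformly for $h=\mathbb 1\{F>\lambda\}$, where
$$
F(x)=F_0(x)+\sum_jc_j\sigma(w_j^\top x-b_j),\qquad\Bigl\|\sum_jw_jw_j^\top\Bigr\|_{\rm op}\le\ell^4 . \tag{9}
$$
Here $F_0$ is affine, $\|w_j\|=1$ and $b_j,c_j\ge0$. In particular, $F$ is convex.

*Step 2: the effect of the signal.* Call a node *low* if $b_j\le(1-\epsilon)a$, and *high* otherwise. Let $K=\lceil k/\ell^3\rceil$. Call the $K$ low nodes with the largest $c_j$ *heavy*, and let $A$ be the smallest of their weights. If there are fewer than $K$ low nodes, call them all heavy and set $A=0$. We may assume that $\theta$ is orthogonal to $w_j$ for every heavy node.

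Put $s_j=w_j^\top\theta$. Say that node $j$ *switches* if $b_j$ lies between $w_j^\top\xi$ and $w_j^\top\xi+s_j$. Almost surely,
$$
F(\xi+\theta)\le F(\xi)+\nabla F(\xi)^\top\theta+\sum_jc_j|s_j|\,\mathbb 1\{j\text{ switches}\}.
$$
By Chebyshev's inequality, the gradient term is at most $k^{-2/5}\|\nabla F(\xi)\|$ with high probability. Heavy nodes have $s_j=0$. Given $s_j$, a node switches with probability at most $|s_j|$. The other low nodes therefore contribute at most $A\sum_j\mathbb Es_j^2\le CA\ell^2$ in expectation, and at most $A\ell^3$ with high probability.

We count the high nodes that switch in three groups.

- For $|s_j|\le1$, the normal density between the two inputs is at most $k^{-(1-\epsilon)^2+o(1)}$, and $\sum_j\mathbb E|s_j|\le C\ell\sqrt k$. The expected count is $o(1)$ because $(1-\epsilon)^2>1/2$.
- For $|s_j|>1$ and $s_j\le(1-2\epsilon)a$, a switch requires $w_j^\top\xi\ge\epsilon a$. The expected count is at most $k^{-\epsilon^2}\sum_j\mathbb Es_j^2=o(1)$.
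- For $s_j>(1-2\epsilon)a$, the expected count is at most $p_0$.

Consequently, except with probability $p_0+o(1)$,
$$
F(\xi+\theta)\le F(\xi)+k^{-2/5}\|\nabla F(\xi)\|+A\ell^3. \tag{10}
$$
It remains to show that this increase is rarely enough to cross $\lambda$.

*Step 3: the gradient term.* Ball (1993) proved that every convex set in $\mathbb R^d$ has Gaussian surface area at most $4d^{1/4}$. Apply this to the inner parallel sets of a convex set and integrate. The points of the set within distance $\eta$ of its complement then have Gaussian measure at most $4d^{1/4}\eta$.

If $0\le\lambda-F(x)<\eta\|\nabla F(x)\|$, convexity shows that a step of length $\eta$ along the gradient leaves $\{F\le\lambda\}$. Since $F$ depends on at most $m+1$ linear forms,
$$
\mathbb P\bigl\{0\le\lambda-F(\xi)<2k^{-2/5}\|\nabla F(\xi)\|\bigr\}\le Ck^{1/4-2/5}=o(1). \tag{11}
$$

*Step 4: the term $A\ell^3$.* Suppose that $A>0$. We claim that
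$$
\mathbb P\{|F(\xi)-\lambda|\le2A\ell^3\}=o(1). \tag{12}
$$
Fix an integer $M$. Draw $\nu=\lceil\ell^4\rceil$ heavy nodes $j_1,\dots,j_\nu$ uniformly and independently, and put
$$
x(y)=\xi+\sum_{i=1}^{\nu}(b_{j_i}+y)w_{j_i},\qquad y=0,1,\dots,M+1 .
$$
By (9), $\mathbb E(w_{j_1}^\top w_{j_2})^2\le\ell^4/K\le\ell^7/k$. Apply Lemma A.3 to one summand, with $t=(1-\epsilon/2)a$ and $\delta=k^{-\epsilon/4}$. Since heavy nodes are low, adding this summand to $\xi$ changes its law by at most $k^{-c}$ in total variation. Adding an independent vector cannot increase total variation distance. Hence each $x(y)$ is within $\nu k^{-c}=o(1)$ of $\xi$ in that distance.

With high probability, $|w_{j_i}^\top w_{j_{i'}}|\le k^{-1/4}$ for all $i\ne i'$. The drawn nodes are then distinct, and the input of node $j_i$ at $x(y)$ is $w_{j_i}^\top\xi+y+o(1)$. Every term of $F(x(y))$ is convex in $y$, so for $1\le y\le M$,
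$$
F(x(y+1))-2F(x(y))+F(x(y-1))\ge A\sum_{i=1}^{\nu}\bigl\{(1-|w_{j_i}^\top\xi+y|)_+-o(1)\bigr\}.
$$
Given the drawn nodes, the variables $w_{j_i}^\top\xi$ are standard normal with correlations at most $k^{-1/4}$ in absolute value. By Chebyshev's inequality, with high probability the right side is at least $cA\ell^4>8A\ell^3$ for all these $y$.

On this event, no three consecutive values $F(x(y))$ lie within $2A\ell^3$ of $\lambda$. A convex sequence visits an interval in at most two runs, so at most four of the $M+2$ values lie there. Taking expectations bounds the probability in (12) by $4/(M+2)+o(1)$. Since $M$ is arbitrary, (12) follows.

Combining (10), (11) and, when $A>0$, (12) gives $\mathbb P\{F(\xi)\le\lambda<F(\xi+\theta)\}\le p_0+o(1)$. ∎

*Proof of Theorem 4.1.* Let $\Gamma=\gamma$ in (a) and $\Gamma=\gamma_1$ in (b). Define
$$
p(q)=\min\Bigl\{1,\frac{m}{T\,\Gamma^{-1}(q)}\Bigr\}\quad(0<q<1),\qquad p(q)=0\quad(q\ge1).
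$$
Both parts assert that $1-2\underline R=p(q)+o(1)$.

Since $m/T$ is bounded, $p((1\pm\epsilon)q)-p(q)\to0$ as $\epsilon\to0$, uniformly in $q$ and $n$. Indeed, the ratio $\Gamma^{-1}((1\pm\epsilon)q)/\Gamma^{-1}(q)$ tends to one uniformly for $q$ bounded away from one, and $p$ is uniformly small near one. It is therefore enough to prove each bound with $q$ perturbed by a fixed factor close to one.

*Upper bounds.* Let $S=Tp((1+\epsilon)q)$. If $S<\epsilon T$, a constant classifier is within $\epsilon$ of the perturbed bound. Otherwise $q=a^2/\rho^2$ and $\rho^2\Gamma(m/S)\ge(1+\epsilon)a^2$.

Regard $[-T/2,T/2]$ as a circle. For any prior, averaging over rotations gives an arc $I$ of length $S$ with $\mathbb P(u_\tau\in I\mid Y=1)\ge S/T$. For (a), apply Lemma A.4 to $I$. For (b), cover $I$ by $\lfloor m/2\rfloor$ intervals of length $(2+o(1))S/m$, and use the vectors from (5) in the classifier (4).

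In either case the false alarm probability is $o(1)$, and changes in $I$ are detected with probability $1-o(1)$. Hence $1-2\underline R\ge S/T-o(1)$.

*Lower bounds.* If (6) fails, then $q<2k/(T\ell)$, so $p(q)=1$ for large $k$ and there is nothing to prove. Assume (6) and use the prior $\pi_{I_*}$.

For (a), take $Q$ from Lemma A.5. By Lemma A.2, the set of $u\in I_*$ with $\|Qg_u\|^2\ge(1-\epsilon)q$ has measure at most $m/\gamma^{-1}((1-\epsilon)q)$. At all other points of $I_*$, we have $\rho\|Qg_u\|\le a\sqrt{1-\epsilon}$. Lemma A.5 gives
$$
1-2R(h,\pi_{I_*})\le p((1-\epsilon)q)+o(1).
$$

For (b), the hypothesis of Lemma A.6 holds by (6) and (8), and we must bound $p_0$. Given $\|w\|\le1$, put $\psi(u)=\langle Jw,g_u\rangle$. By Plancherel's identity,
$$
\int_{\mathbb R}(\psi^2+\psi'^2)=2\|Jw\|^2\le2 .
$$
In particular, $\psi$ is continuous and tends to zero at infinity.

Let $q'=(1-2\epsilon)^2q$ and $E=\{u:\psi(u)^2>q'\}$. Suppose $E$ is non-empty. Since $\psi^2+\psi'^2\ge|(\psi^2)'|$, each of the half-lines below $\inf E$ and above $\sup E$ contributes at least $q'$ to the integral. Hence $q'|E|+2q'\le2$. The event $w^\top\theta>(1-2\epsilon)a$ requires both that $u\in E$ and that the random sign agrees with that of $\psi(u)$. Therefore
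$$
p_0\le\frac{m}{2T_*}\cdot\frac{2(1-q')}{q'}=\frac{m}{T_*\,\gamma_1^{-1}(q')}.
$$
By (7) and Lemma A.6, $1-2R(h,\pi_{I_*})\le p(q')+o(1)$. ∎

### A.5 The proof of Theorem 4.2

All widths used in this proof are at least $T$, so $k=T$ and $a=\sqrt{2\log\log n}$.

The Darling–Erdős theorem for CUSUM (Yao and Davis, 1986; Csörgő and Horváth, 1997) implies that $\max_\tau|v_\tau^\top\xi|-a\to0$ in probability. Some threshold $a+o(1)$ therefore has false alarm probability $o(1)$ and power at least $\Phi(\rho-a)-o(1)$. Theorem 3.2 with $m=2n-2$, together with (3), gives the matching lower bound. Thus, uniformly in $B$,
$$
R^{\rm CUSUM}=\tfrac12\Phi(a-\rho)+o(1). \tag{13}
$$

Suppose that $m/(T\sqrt\ell)\to\infty$. By discarding nodes, we may also assume that $m$ is even and at most $T\ell$. The vectors in Lemma 3.1 then have efficiency at least $1-T/m=1-o(1/a)$. By (3) and (4),
$$
\underline R(\mathcal H)\le\overline R(\mathcal H)\le\overline R(\mathcal S_m)\le\tfrac12\Phi(a-\rho)+o(1).
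$$
With (13), this proves sufficiency.

For necessity, suppose that along a subsequence $m\le m':=\lceil C_0T\sqrt{\log T}\rceil$ for a fixed $C_0$. Choose $B$ so that $\rho=a$. Then (6) holds for the width $m'$, and $R^{\rm CUSUM}\to1/4$.

For $h\in\mathcal H\subseteq\mathcal D_{m'}$, take $Q$ from Lemma A.5. By Lemma A.2, at least half of $I_*$ satisfies $\|Qg_u\|^2\le\gamma(2m'/T_*)$. Since $1-\gamma(\kappa)\sim2/(\pi^2\kappa)$ as $\kappa\to\infty$, we have $\rho\|Qg_u\|-a\le-c$ on that half. Everywhere else, $\rho\|Qg_u\|-a\le0$. Lemma A.5 gives
$$
1-2R(h,\pi_{I_*})\le\tfrac14+\tfrac12\Phi(-c)+o(1).
$$
The prior does not depend on $h$. Hence, along the subsequence,
$$
\liminf\overline R(\mathcal H)\ge\liminf\underline R(\mathcal H)\ge\tfrac38-\tfrac14\Phi(-c)>\tfrac14 ,
$$
which proves necessity for both risks. ∎
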